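\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

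\begin{document}

\title{Order-Optimal Euclidean Approximations of the Affine-Invariant
Distance between Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods for covariance matrices replace the affine-invariant distance by a Hilbertian one, usually the log-Euclidean distance. We determine, up to universal constant factors, the smallest worst-case distortion that any such replacement can achieve on the real or complex $M\times M$ covariance matrices with eigenvalues in $[1,\kappa]$, for all $M\geq2$ and $\kappa\geq2$. Its order is $\sqrt{\kappa}/\log\kappa$ for $\kappa\leq M$, then $\sqrt{M}\log^2(2\kappa/M)/\log\kappa$ up to $\kappa=e^M$, and $M^{3/2}\log^{1/2}(2M^{-1}\log\kappa)$ beyond. The lower bounds hold for arbitrary feature maps, and the upper bounds are attained by explicit distances. In particular, the log-Euclidean distance is within a constant factor of the optimum exactly when $\kappa=O(M)$. For $M<\kappa\leq e^M$, a closed form correction makes it order-optimal again.
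\end{abstract}

\section{Introduction}

Many procedures in signal processing and learning summarize each data set by its covariance matrix and then work with the distances between these matrices. The reference choice is the affine-invariant distance, which is proportional to the Fisher--Rao distance between centered Gaussian laws. For two $M\times M$ covariance matrices it reads
\begin{equation}\label{eq:AI}
\delta(\bR_1,\bR_2)=\big\|\log\big(\bR_2^{-1/2}\bR_1\bR_2^{-1/2}\big)\big\|_F .
\end{equation}
This geometry is curved, so the Gaussian kernel $\exp(-\lambda\delta^2)$ fails to be positive definite for some $\lambda>0$ \cite{Feragen15}. Related obstructions hold for Mat\'ern kernels \cite{Li26}. The usual remedy is the log-Euclidean distance \cite{Arsigny06},
\begin{equation}\label{eq:LE}
\ell(\bR_1,\bR_2)=\|\log\bR_1-\log\bR_2\|_F ,
\end{equation}
whose Gaussian kernel is positive definite at every bandwidth \cite{Jayasumana15}.

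This property is one of the motivations of Mestre and Pereira \cite{Mestre24}, who computed the large dimensional behavior of $\ell^2/M$ on sample covariance matrices in order to compare it with other metrics. Consistent estimators are studied in \cite{Pereira24}. Behind such comparisons lies a more basic question. How much of the affine-invariant geometry must be given up in exchange for a positive definite Gaussian kernel, and does the log-Euclidean distance give up more than necessary?

The answer depends on the dimension $M$ and on the ratio $\kappa$ between the largest and the smallest admissible eigenvalue. Two earlier results are closest to the question. First, the loss incurred by (\ref{eq:LE}) itself is known. One has $\ell\leq\delta$ \cite[Ch.~6]{Bhatia07}, and a sharp reverse inequality in terms of condition numbers is given by Sharon and Wendland \cite{Sharon26}. The loss is of order $\sqrt\kappa/\log\kappa$ in every dimension $M\geq2$. Second, for fixed $M$ and $\kappa\to\infty$, the results of Bourgain \cite{Bourgain86} and Tessera \cite{Tessera11} show that the least possible loss is of order $\sqrt{\log\log\kappa}$, with constants that depend on $M$. The gap between these two rates is enormous, and neither result identifies the optimum when $M$ and $\kappa$ are both large.

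In this paper we find the least worst-case distortion for every $M\geq2$ and $\kappa\geq2$, up to factors that depend on neither. There are three regimes, separated by $\kappa=M$ and $\kappa=e^M$. The log-Euclidean distance is order-optimal in the first one, and we construct order-optimal distances for the other two. The lower bounds assume no invariance or particular form of the competing distance, so they also apply to learned feature maps.

\section{Geometric model and least distortion}

Let $\mathcal{P}_M$ denote the cone of positive definite $M\times M$ matrices, either real symmetric or complex Hermitian. We work under two assumptions.

\noindent\textbf{(As1)} The covariance matrices belong to
$\mathcal{S}_M(\kappa)=\{\bR\in\mathcal{P}_M:\bI\leq\bR\leq\kappa\bI\}$, where $M\geq2$ and $\kappa\geq2$. We write $L=\log\kappa$.

\noindent\textbf{(As2)} The approximating distance is Hilbertian, that is, $\rho(\bR_1,\bR_2)=\|F(\bR_1)-F(\bR_2)\|$ for some map $F$ from $\mathcal{S}_M(\kappa)$ into a Hilbert space.

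Since $\delta$ is scale invariant, any interval $[\gamma,\gamma\kappa]$ can replace $[1,\kappa]$ in \textbf{(As1)}. By Schoenberg's theorem \cite{Schoenberg38}, a distance satisfies \textbf{(As2)} if and only if $\exp(-\lambda\rho^2)$ is a positive definite kernel for all $\lambda>0$. The \emph{distortion} of $\rho$ is
\[
\sup_{\bR_1\neq\bR_2}\frac{\rho(\bR_1,\bR_2)}{\delta(\bR_1,\bR_2)}\cdot
\sup_{\bR_1\neq\bR_2}\frac{\delta(\bR_1,\bR_2)}{\rho(\bR_1,\bR_2)},
\]
with both suprema over $\mathcal{S}_M(\kappa)$. We denote by $D_M(\kappa)$ the infimum of the distortion over all $\rho$ satisfying \textbf{(As2)}. Normalizing the distances by the dimension, as in \cite{Mestre24}, does not change this quantity. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

We will use some standard facts, see \cite[Chs.~4 and 6]{Bhatia07}. The space $(\mathcal{P}_M,\delta)$ is complete, geodesic and nonpositively curved, and congruences are isometries. Moreover,
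\begin{equation}\label{eq:standard}
\ell\leq\delta,\qquad
\delta(\bR_1^{\varepsilon},\bR_2^{\varepsilon})\leq\varepsilon\,\delta(\bR_1,\bR_2)
\quad(0<\varepsilon\leq1).
\end{equation}
The set $\mathcal{S}_M(\kappa)$ has diameter $\sqrt{M}L$. It is geodesically convex, because weighted geometric means are monotone. The nearest point projection onto it is therefore $1$-Lipschitz \cite[Prop.~II.2.4]{Bridson99}.

\section{A closed form expression for the order of $D_M(\kappa)$}

We first introduce the distances that attain the optimum. For the log-Euclidean distance, the distortion equals
\begin{equation}\label{eq:Delta}
\Delta(\kappa)=\frac{\sinh(L/2)}{L/2}\asymp\frac{\sqrt\kappa}{\log\kappa}
\end{equation}
(see \cite{Sharon26}; a short proof is included in Appendix~A). The other two distances are written for real matrices. In the complex case, they are applied to the usual real representation of size $2M$.

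Let $\varphi_{\bR}\in L^2(\mathbb{R}^M)$ be the square root of the density of $\mathcal{N}(0,\bR)$. The inner products of these functions form the Bhattacharyya kernel \cite{Kondor03},
\[
B(\bR_1,\bR_2)=\langle\varphi_{\bR_1},\varphi_{\bR_2}\rangle
=\frac{\det(\bR_1\bR_2)^{1/4}}{\det\big((\bR_1+\bR_2)/2\big)^{1/2}} .
\]
For $\kappa>M$ we apply this kernel to a fractional power of the covariances and add the result to the log-Euclidean distance:
\begin{equation}\label{eq:rhoP}
\rho_{P}^2(\bR_1,\bR_2)=\ell^2(\bR_1,\bR_2)
+\frac{2}{\varepsilon^2}\big[1-B(\bR_1^\varepsilon,\bR_2^\varepsilon)\big],
\qquad \varepsilon=\frac{\log(2\kappa/M)}{\log\kappa}.
\end{equation}
This distance has the feature map $\bR\mapsto(\log\bR,\varepsilon^{-1}\varphi_{\bR^\varepsilon})$. Evaluating it takes the same two eigendecompositions as $\ell$, and one more determinant.

The last distance is built from Cholesky factors. For $\tau\geq1$ and $s\in\mathbb{R}^M$, let
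\[
q(s)=\prod_{i=1}^M\tau^{-1/2}\cos\Big(\frac{\pi s_i}{2\tau}\Big)\one\{|s_i|\leq\tau\},
\qquad \bE_s=\diag\big(e^{s_i-3\tau i}\big)_{i=1}^M .
\]
Write $\bR=\bT\bT^T$, where $\bT$ is upper triangular with diagonal entries $e^{\alpha_1},\ldots,e^{\alpha_M}$. Define a unit vector of $L^2(\mathbb{R}^M\times\mathbb{R}^M)$ by
\[
\Phi_\tau(\bR)(s,x)=q(s-\alpha)\,\varphi_{\bT\bE_{s-\alpha}^2\bT^T}(x).
\]
For $\kappa>e^M$ we set
\begin{equation}\label{eq:rhoC}
\rho_C^2(\bR_1,\bR_2)=\|\varphi_{\bR_1}-\varphi_{\bR_2}\|^2
+\sum_{\substack{\tau=1,2,4,\ldots\\ \tau\leq L/M}}
\tau^2\|\Phi_\tau(\bR_1)-\Phi_\tau(\bR_2)\|^2 .
\end{equation}

\begin{theorem}\label{thm:main}
For all $M\geq2$ and $\kappa\geq2$, in both the real and the complex case,
\begin{equation}\label{eq:main}
D_M(\kappa)\asymp\Psi(M,\kappa):=
\begin{cases}
\dfrac{\sqrt\kappa}{\log\kappa}, & \kappa\leq M,\\[3mm]
\sqrt{M}\,\dfrac{\log^2(2\kappa/M)}{\log\kappa}, & M<\kappa\leq e^M,\\[3mm]
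M^{3/2}\sqrt{\log\dfrac{2\log\kappa}{M}}, & \kappa>e^M.
\end{cases}
\end{equation}
In the real case, this order is attained by $\ell$, $\rho_P$ and $\rho_C$ in the three respective regimes. In the complex case, it is attained by the distance prescribed for real matrices of size $2M$.
\end{theorem}

Dividing (\ref{eq:Delta}) by (\ref{eq:main}) answers the second half of the question raised in the introduction.

\begin{corollary}\label{cor:LE}
Along any sequence of pairs $(M,\kappa)$ with $M,\kappa\geq2$, the ratio $\Delta(\kappa)/D_M(\kappa)$ is bounded if and only if $\kappa/M$ is bounded.
\end{corollary}

Indeed, the ratio is of order one in the first regime and of order $\sqrt{\kappa/M}/\log^2(2\kappa/M)$ in the second. In the third it is at least of order $\sqrt\kappa/\log^3\kappa$.

The upper bounds are proved in Appendix~A. The lower bounds, which are the main part of the work, are proved in Appendix~B along the following lines. We evaluate an arbitrary feature map on a random covariance matrix built from a ladder of increasing variances, and we expand the result in Hermite polynomials. Each rung of the ladder has its own Hermite degree. A map of small distortion must put substantial weight on high degrees at the top rung, whereas its Lipschitz constant keeps the degree low at the bottom. An uncertainty principle shows that the degree can only jump between consecutive rungs if the map is sensitive to rotations that mix them, and this sensitivity is again limited by the Lipschitz constant.

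Several ingredients have precedents. Noise operators and Fourier expansions are used for distortion bounds in \cite{Khot06}. Constraining a spectral measure through approximate invariance is the mechanism behind relative property (T) \cite{Burger91}, and Lemma~\ref{lem:unc} is a discrete relative of the logarithmic uncertainty principle \cite{Beckner95}. The summation over dyadic scales goes back to \cite{Bourgain86}. The maps $\Phi_\tau$ follow the approach of \cite{Tessera11}, which uses almost invariant vectors of a solvable group, with vectors chosen here to give the right dependence on $M$.

\section{Evaluation in specific regimes}

Table~\ref{tab:orders} evaluates (\ref{eq:Delta}) and (\ref{eq:main}) for several growth rates of $\kappa$. The correction in (\ref{eq:rhoP}) already gains an unbounded factor at $\kappa=M\log^2M$, and it gains a power of $M$ at $\kappa=M^2$.

\begin{table}[h]
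\centering
\caption{Order of the distortion as $M\to\infty$}
\label{tab:orders}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
$\kappa$ & Log-Euclidean & Optimum & Attained by\\
\hline
$M$ & $\sqrt M/\log M$ & $\sqrt M/\log M$ & $\ell$\\
$M\log^2M$ & $\sqrt M$ & $\sqrt M(\log\log M)^2/\log M$ & $\rho_P$\\
$M^2$ & $M/\log M$ & $\sqrt M\log M$ & $\rho_P$\\
$e^M$ & $e^{M/2}/M$ & $M^{3/2}$ & $\rho_P$\\
$e^{M^2}$ & $e^{M^2/2}/M^2$ & $M^{3/2}\sqrt{\log M}$ & $\rho_C$\\
\hline
\end{tabular}
\end{table}

The first transition is relevant to sample covariance matrices even when the true covariances are well conditioned. Consider $N\geq M$ real Gaussian observations whose covariance has its eigenvalues in a fixed compact subset of $(0,\infty)$. By \cite{Rudelson09}, for large $M$ the sample eigenvalues lie with probability at least $0.99$ in a deterministic interval with $\kappa$ of order $N^2/(N-M+1)^2$. By Corollary~\ref{cor:LE}, the log-Euclidean distance is order-optimal on this class exactly when $N-M+1$ is at least of order $\sqrt M$. This includes the oversampled regime of \cite{Mestre24}, whereas $N=M$ corresponds to the third row of the table. These statements concern the worst pair in the class, and not a typical pair of independent sample covariance matrices.

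\section{Conclusions}

We have determined, up to universal constants, how well the affine-invariant distance on covariance matrices with eigenvalues in $[1,\kappa]$ can be approximated by a distance with positive definite Gaussian kernels. The matrix logarithm is an order-optimal feature map as long as $\kappa$ is at most of the order of the dimension, and it ceases to be one beyond that point. We have not determined the sharp constants. For $\kappa>e^M$ our distance involves $M$-dimensional integrals, and we do not know whether a closed form distance can attain the same order.

\section*{Appendix A\\ Derivation of the upper bounds}

It suffices to prove Theorem~\ref{thm:main} for real matrices. Indeed, real matrices are particular complex ones, the real representation of a complex matrix preserves its set of eigenvalues and multiplies $\delta$ by $\sqrt2$, and $\Psi(2M,\kappa)\lesssim\Psi(M,\kappa)$.

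Let $e^{x_1},\ldots,e^{x_M}$ be the eigenvalues of $\bR_1^{-1}\bR_2$, so that $\delta^2=\sum_l x_l^2$ and $B=\prod_l\cosh(x_l/2)^{-1/2}$. Since $1+x^2/8\leq\cosh(x/2)\leq e^{x^2/8}$, we have
\begin{equation}\label{eq:Bh}
e^{-\delta^2/16}\leq B\leq(1+\delta^2/8)^{-1/2},
\qquad\text{hence}\qquad
\|\varphi_{\bR_1}-\varphi_{\bR_2}\|\asymp\min(1,\delta).
\end{equation}

\subsection*{1) The log-Euclidean distance}

Let $p_{ij}$ be the squared inner product between the $i$th eigenvector of $\bR_1$ and the $j$th eigenvector of $\bR_2$. Let $r_{ij}\in[0,L]$ be the absolute difference of the logarithms of the corresponding eigenvalues. For $0<\varepsilon\leq1$, put
\begin{equation}\label{eq:Keps}
K_\varepsilon=\tr\big[\bR_1^{-\varepsilon}\bR_2^{\varepsilon}+\bR_2^{-\varepsilon}\bR_1^{\varepsilon}\big]-2M
=\sum_{i,j}4p_{ij}\sinh^2(\varepsilon r_{ij}/2).
\end{equation}
We also have $K_1=\sum_l4\sinh^2(x_l/2)$ and $\ell^2=\sum_{i,j}p_{ij}r_{ij}^2$. Therefore
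\begin{equation}\label{eq:chain}
\ell^2\leq\delta^2\leq K_1\leq\Delta(\kappa)^2\ell^2 .
\end{equation}
The ratio $\delta/\ell$ equals one for commuting matrices, and it tends to $\Delta(\kappa)$ for a block $\diag(1,\kappa)$ and its rotation by a vanishing angle. This proves (\ref{eq:Delta}) and the first upper bound.

\subsection*{2) The distance $\rho_P$}

Let $\kappa>M$ and $t=\log(2\kappa/M)\in[\log2,L]$, so that $\varepsilon=t/L$. Write $\delta_\varepsilon=\delta(\bR_1^\varepsilon,\bR_2^\varepsilon)$. By (\ref{eq:Bh}) and (\ref{eq:standard}),
\[
\rho_P\asymp\ell+\varepsilon^{-1}\min(1,\delta_\varepsilon)\leq2\delta .
\]
It remains to show that $\delta\lesssim\sqrt M\,t^2L^{-1}\rho_P$.

Suppose first that $\delta_\varepsilon\geq1$, so that $\rho_P\gtrsim\ell+L/t$. The function $y\mapsto\sinh^2(\sqrt y/2)$ is convex, and hence $K_1\geq4M\sinh^2(\delta/(2\sqrt M))$. Using (\ref{eq:chain}), $\Delta(\kappa)\leq\sqrt\kappa/L$ and $\arsinh y\leq\log(1+2y)$, we obtain
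\[
\delta\leq2\sqrt M\log\Big(1+\sqrt{\frac{\kappa}{M}}\,\frac{\ell}{L}\Big)
\leq\sqrt M\Big(t+\frac{2\ell}{L}\Big)
\lesssim\frac{\sqrt M\,t^2}{L}\,\rho_P .
\]
Suppose now that $\delta_\varepsilon<1$. Then $K_\varepsilon\leq2\delta_\varepsilon^2$. The ratio $\sinh(r/2)/\sinh(\varepsilon r/2)$ is nondecreasing in $r$, so (\ref{eq:Keps}) gives
\[
\delta\leq\sqrt{K_1}\leq\frac{\sinh(L/2)}{\sinh(t/2)}\sqrt{K_\varepsilon}
\lesssim\sqrt M\,\delta_\varepsilon\lesssim\frac{\sqrt M\,t}{L}\,\rho_P .
\]
Since $t\geq\log 2$, this proves the second upper bound.

\subsection*{3) The distance $\rho_C$}

We claim that, for $\tau\geq1$ and all $\bR_1,\bR_2\in\mathcal{P}_M$,
\begin{equation}\label{eq:Phi}
\|\Phi_\tau(\bR_1)-\Phi_\tau(\bR_2)\|\lesssim\frac{\delta}{\tau},
\qquad
\|\Phi_\tau(\bR_1)-\Phi_\tau(\bR_2)\|\geq1\ \text{ if }\ \delta>10\tau M^{3/2}.
\end{equation}
Congruence by an upper triangular matrix $\bT_0$ with diagonal $e^{\alpha_0}$ acts on $\Phi_\tau(\bR)$ through the unitary map $f\mapsto(\det\bT_0)^{-1/2}f(s-\alpha_0,\bT_0^{-1}x)$. We may therefore take $\bR_1=\bI$ and $\bR_2=\bT\bT^T$. In this case
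\begin{equation}\label{eq:inner}
\langle\Phi_\tau(\bI),\Phi_\tau(\bR_2)\rangle
=\int q(s)q(s-\alpha)B(\bI,\bV_s\bV_s^T)\,ds,
\qquad \bV_s=\bE_s^{-1}\bT\bE_{s-\alpha}.
\end{equation}
The matrix $\bV_s$ is upper triangular with unit diagonal. For $i<j$ and $q(s)>0$,
\[
|(\bV_s)_{ij}|=|T_{ij}|e^{-\alpha_j}e^{s_j-s_i-3\tau(j-i)}\leq|T_{ij}|e^{-\alpha_j}/\tau .
\]
The partial derivatives of $q$ are orthogonal in $L^2$ and have norm $\pi/(2\tau)$, so $\|q-q(\cdot-\alpha)\|\leq\pi\|\alpha\|/(2\tau)$. For $\bT$ close enough to $\bI$, it follows from (\ref{eq:Bh}) and (\ref{eq:inner}) that
\[
\|\Phi_\tau(\bI)-\Phi_\tau(\bR_2)\|^2
=\|q-q(\cdot-\alpha)\|^2+2\int q(s)q(s-\alpha)\big[1-B(\bI,\bV_s\bV_s^T)\big]ds
\lesssim\frac{\|\bT-\bI\|_F^2}{\tau^2}.
\]
Because $\bT$ is triangular, $\|\bT-\bI\|_F\leq\delta(\bI,\bT\bT^T)$ near $\bI$. The pointwise Lipschitz constant of $\Phi_\tau$ is thus $O(1/\tau)$ everywhere. The first part of (\ref{eq:Phi}) follows because the space is geodesic.

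If $\|\Phi_\tau(\bI)-\Phi_\tau(\bR_2)\|<1$, then (\ref{eq:inner}) exceeds $1/2$. Hence there is an $s$ such that both $s$ and $s-\alpha$ belong to $[-\tau,\tau]^M$ and $B(\bI,\bV_s\bV_s^T)>1/2$. By (\ref{eq:Bh}), $\delta(\bI,\bV_s\bV_s^T)<5$, so the spectral norms $\|\bV_s^{\pm1}\|$ are at most $e^{5/2}$. From $\bT=\bE_s\bV_s\bE_{s-\alpha}^{-1}$ we get $\|\bT^{\pm1}\|\leq e^{3\tau M+5/2}\leq e^{5\tau M}$. This implies $\delta\leq10\tau M^{3/2}$ and completes the proof of (\ref{eq:Phi}).

The sum in (\ref{eq:rhoC}) has $O(\log(2L/M))$ terms, so $\rho_C\lesssim\delta\sqrt{\log(2L/M)}$. If $\delta\leq10M^{3/2}$, the first term of (\ref{eq:rhoC}) gives $\rho_C\gtrsim\delta/M^{3/2}$. Otherwise, take the largest dyadic $\tau$ with $10\tau M^{3/2}<\delta$. It appears in (\ref{eq:rhoC}) because $\delta\leq\sqrt ML$, and (\ref{eq:Phi}) gives $\rho_C\geq\tau\geq\delta/(20M^{3/2})$. This proves the third upper bound.

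\section*{Appendix B\\ Derivation of the lower bounds}

We first dispose of bounded dimensions. If $M$ is below a fixed constant, then $\Psi(M,\kappa)\lesssim\sqrt{\log(2+L)}$. The set $\mathcal{S}_M(\kappa)$ contains an isometric copy of $\mathcal{S}_2(\kappa)$, whose elements of determinant $\kappa$ form a hyperbolic disc of radius $L/\sqrt2$. For large $L$, this disc contains a complete binary tree of depth $h\asymp L$ with bounded distortion. Every embedding of that tree into a Hilbert space has distortion $\gtrsim\sqrt{\log h}$ \cite{Bourgain86}. Together with $D_M(\kappa)\geq1$, this settles bounded $M$. Bounded $\kappa$ is trivial. We assume from now on that $M$ exceeds a large universal constant and that $L\geq7$.

Rescale the eigenvalue interval to $[1/16,\kappa/16]$ and call the resulting set $\mathcal{S}$. Let $F$ satisfy
\[
\delta(\bR_1,\bR_2)/D\leq\|F(\bR_1)-F(\bR_2)\|\leq\delta(\bR_1,\bR_2)
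\qquad\text{on }\mathcal{S}.
\]
We must show that $D\gtrsim\Psi(M,\kappa)$. We may assume that the target space $H$ is complex and separable and that $F$ vanishes somewhere. Composing with the projection onto $\mathcal{S}$, we extend $F$ to a $1$-Lipschitz map on all of $\mathcal{P}_M$, with $\|F\|\leq\sqrt ML$.

\subsection*{1) A family of test matrices}

Let $n=\lfloor M/3\rfloor$, $1\leq k\leq n$ and $m=k+n$. For $\bC\in\mathcal{P}_m$ and $\bZ\in\mathbb{R}^{m\times n}$, define
\[
\bR(\bC,\bZ)=
\begin{pmatrix}\bI_m&0\\ \bZ^T&\bI_n\end{pmatrix}
\begin{pmatrix}\bC&0\\ 0&\bI_n\end{pmatrix}
\begin{pmatrix}\bI_m&\bZ\\ 0&\bI_n\end{pmatrix}\oplus\bI_{M-m-n}.
\]
A $2\times2$ shear with off-diagonal entry $\sigma$ has singular values $e^{\pm\arsinh(\sigma/2)}$. Congruence invariance therefore gives
\begin{align}
\delta\big(\bR(\bC,\bZ),\bR(\bC',\bZ)\big)&=\delta(\bC,\bC'),\label{eq:moveC}\\
\delta^2\big(\bR(\bC,\bZ),\bR(\bC,\bZ')\big)&=8\sum_l\arsinh^2(\sigma_l/2)\leq2\sum_l\sigma_l^2,\label{eq:moveZ}
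\end{align}
where the $\sigma_l$ are the singular values of $\bC^{1/2}(\bZ-\bZ')$.

Given real \emph{levels} $a_1,\ldots,a_{k+1}$, put $a_0=0$, $g_i=a_{i+1}-a_i$ for $0\leq i\leq k$, and
$\bL=\diag(e^{a_1},\ldots,e^{a_k},e^{a_{k+1}}\bI_n)$.
Let $\bU$ be Haar distributed on the orthogonal group $O(m)$, and let $\bG$ be an independent $m\times n$ standard Gaussian matrix. We study the element
\[
\xi(\bU,\bG)=F\big(\bR(\bU\bL\bU^T,\bU\bG/\sqrt n)\big)
\]
of the Hilbert space of square integrable $H$-valued functions of $(\bU,\bG)$. For an operator $\sA$ on this space we write $\langle\sA\rangle=\langle\sA\xi,\xi\rangle$. This notation and all operator inequalities are meant in the sense of quadratic forms.

We recall the Hermite decomposition \cite{Janson97}. The Hermite polynomials of total degree $d$ in $\bG$ span a copy of the symmetric tensors in $(\mathbb{C}^m\otimes\mathbb{C}^n)^{\otimes d}$. For an $m\times m$ matrix $\mathbf{B}$, let $\sE(\mathbf{B})$ act on these tensors as the sum, over the $d$ factors, of $\mathbf{B}\otimes\bI_n$ applied to that factor. Put $\sE_{ij}=\sE(e_ie_j^T)$ and $\sN_i=\sE_{ii}$. The operators $\sN_i$ commute, and $\sN_i$ multiplies a Hermite polynomial by its degree in the $i$th row of $\bG$. Moreover,
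$\langle\sN_i\rangle=\sum_{b=1}^n\|\partial\xi/\partial G_{ib}\|^2$.

The group $O(m)$ acts unitarily by $(\sW_{\bV}\zeta)(\bU,\bG)=\zeta(\bU\bV,\bV^T\bG)$, and $\sW_{\bV}\sE(\mathbf{B})\sW_{\bV}^*=\sE(\bV\mathbf{B}\bV^T)$. This action leaves the product $\bU\bG$ unchanged, so (\ref{eq:moveC}) yields
\begin{equation}\label{eq:rot}
\|\sW_{\bV}\xi-\xi\|\leq\delta(\bL,\bV\bL\bV^T).
\end{equation}
For $1\leq i\leq k$, the rotation by an angle $\phi$ in the coordinates $(i,i+1)$ acts as $e^{\mathrm{j}\phi\sJ_i}$, where $\sJ_i$ is self-adjoint with integer spectrum and commutes with $\sN_i+\sN_{i+1}$. Define
\[
\sK_0=\sN_1,\qquad \sK_i=\sJ_i^2\quad(1\leq i\leq k),\qquad
\sY_i=\log(1+\sK_i)\quad(0\leq i\leq k).
\]
None of these operators depends on the levels. By (\ref{eq:moveZ}), $\|\partial\xi/\partial G_{1b}\|^2\leq2e^{a_1}/n$. Letting $\phi\to0$ in (\ref{eq:rot}) gives $\|\sJ_i\xi\|^2\leq8\sinh^2(g_i/2)$. Consequently,
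\begin{equation}\label{eq:energy}
\langle\sK_i\rangle\leq2e^{g_i}\qquad\text{whenever }g_i\geq0,\quad 0\leq i\leq k.
\end{equation}

The lower bound on the increments of $F$ enters only through the following lemma.

\begin{lemma}\label{lem:test}
If all the levels lie in $[0,L-6]$, then for every $0<s\leq1$,
\[
n\arsinh^2\sqrt{s\,e^{a_{k+1}}/n}\ \lesssim\ D^2\,\big\langle\min(1,s\sN_{k+1})\big\rangle .
\]
\end{lemma}

\begin{IEEEproof}
Choose $\vartheta$ with $2(1-\cos\vartheta)=s/n$. Let $\bG'$ agree with $\bG$ in the first $k$ rows, and with $\cos\vartheta\,\bG+\sin\vartheta\,\tilde{\bG}$ in the last $n$ rows, where $\tilde{\bG}$ is an independent copy of $\bG$. Put $\sN_*=\sum_{i>k}\sN_i$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\mathbb{E}\|\xi(\bU,\bG)-\xi(\bU,\bG')\|^2
=2\big\langle1-(\cos\vartheta)^{\sN_*}\big\rangle
\leq2\big\langle\min(1,s\sN_*/n)\big\rangle .
\end{equation}
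The last $n$ rows of $\bG-\bG'$ equal $\sqrt{s/n}\,\bG''$, where $\bG''$ is an $n\times n$ standard Gaussian matrix. Since $m\leq2n$ and $n$ is large, with probability at least $1/2$ the spectral norms of $\bG,\bG',\bG''$ are at most $3\sqrt n$ and $\|\bG''\|_F^2\geq n^2/2$. On this event, the triangular factors of the two test matrices and their inverses have norm at most $4$. Both test matrices then have their eigenvalues in $[1/16,16e^{L-6}]$, so they belong to $\mathcal{S}$.

The singular values in (\ref{eq:moveZ}) are $\lambda\nu_l$, where $\lambda=\sqrt{se^{a_{k+1}}/n}$ and the $\nu_l$ are the singular values of $\bG''/\sqrt n$. On the above event, $\nu_l\leq3$ and $\sum_l\nu_l^2\geq n/2$. By concavity, $\arsinh(\lambda\nu_l/2)\geq(\nu_l/3)\arsinh\lambda$. The left hand side of (\ref{eq:mehler}) is therefore $\gtrsim D^{-2}n\arsinh^2\lambda$.

It remains to replace $\sN_*/n$ by $\sN_{k+1}$. By (\ref{eq:rot}), $\xi$ is invariant under the orthogonal group of the last $n$ coordinates. So is its component in each eigenspace $\{\sN_*=d\}$. Let $\eta$ be such a component, with $d\geq1$, normalized to unit norm. Let $Q$ be a random variable with the spectral distribution of $\sN_{k+1}$ in $\eta$. By invariance, $\mathbb{E}Q^p$ is the average of $\langle\sE(vv^T)^p\eta,\eta\rangle$ over unit vectors $v$ in the last $n$ coordinates. The second and fourth moments of $v$ give $\mathbb{E}Q=d/n=:y$ and
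\[
\mathbb{E}Q^2=\frac{1}{n(n+2)}\Big(d^2+\sum_{i,j>k}\|\sE_{ij}\eta\|^2
+\sum_{i,j>k}\langle\sE_{ij}\eta,\sE_{ji}\eta\rangle\Big).
\]
On $(\mathbb{C}^n)^{\otimes d}$, the operator $\sum_{i,j>k}\sE_{ji}\sE_{ij}$ equals $dn$ plus a sum of $d(d-1)$ transpositions of factors. The first sum is thus at most $dn+d^2$, and so is the second by the Cauchy--Schwarz inequality. Hence $\mathbb{E}Q^2\leq3y^2+2y$. Applying Cauchy--Schwarz again,
\[
\mathbb{E}\min(1,sQ)\geq\mathbb{E}\frac{sQ}{1+sQ}
\geq\frac{s(\mathbb{E}Q)^2}{\mathbb{E}[Q(1+sQ)]}
\geq\frac{sy}{3(1+sy)}\geq\frac16\min(1,sy).
\]
Summing over $d$ gives $\langle\min(1,s\sN_*/n)\rangle\leq6\langle\min(1,s\sN_{k+1})\rangle$.
\end{IEEEproof}

\subsection*{2) An uncertainty principle}

The growth of the degree from row $i$ to row $i+1$ is controlled by
\[
\sX_i=\log(1+\sN_i+\sN_{i+1})-\log(1+\sN_i)\geq0,\qquad 1\leq i\leq k.
\]
This operator does not commute with $\sY_i$. The next lemma shows that it is nevertheless unlikely to be much larger.

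\begin{lemma}\label{lem:unc}
For $1\leq i\leq k$ and every $x\in\mathbb{R}$,
\begin{equation}\label{eq:unc}
\one\{\sX_i\geq x\}\ \lesssim\ \min\big(1,e^{(\sY_i-x)/8}\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The claim is trivial for $x\leq0$. Let $x>0$, $\epsilon=e^{-x}$ and $\sP=\one\{\sX_i\geq x\}$. All the operators involved preserve the eigenspaces $\{\sN_i+\sN_{i+1}=d\}$, so we work in one of them and write $d'=d+1$. On the range of $\sP$ we have $1+\sN_i\leq\epsilon d'$.

On the part of $(\mathbb{C}^2)^{\otimes d}$ where $(\sN_i,\sN_{i+1})=(p,d-p)$, the operator $\sE_{i+1,i}$ is the inclusion matrix between subsets of sizes $p$ and $p-1$ of a $d$-element set. Its column and row sums are $p$ and $d-p+1$, so its norm is at most $\sqrt{p(d-p+1)}$. Likewise, $\sE_{i,i+1}$ has norm at most $\sqrt{(p+1)(d-p)}$ there. Different values of $p$ have orthogonal images, so both operators have norm at most $\sqrt\epsilon\,d'$ on the range of $\sP$.

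Let $\sN(\phi)$ and $\sP(\phi)$ be the conjugates of $\sN_i$ and $\sP$ by $e^{\mathrm{j}\phi\sJ_i}$. Then
\[
\sN(\phi)-d'\sin^2\phi=\cos(2\phi)\,\sN_i-\sin^2\phi
+\sin\phi\cos\phi\,(\sE_{i,i+1}+\sE_{i+1,i}),
\]
which implies $\|(\sN(\phi)-d'\sin^2\phi)\sP\|\leq(\epsilon+2\sqrt\epsilon\,|\sin\phi|)d'$. On the other hand, $\sP(\phi)$ is a spectral projection of $\sN(\phi)$ on whose range $\sN(\phi)\leq\epsilon d'$. For $|\sin\phi|\geq2\sqrt\epsilon$ we deduce
\[
\|\sP e^{\mathrm{j}\phi\sJ_i}\sP\|=\|\sP(\phi)\sP\|
\leq\frac{\epsilon+2\sqrt\epsilon\,|\sin\phi|}{\sin^2\phi-\epsilon}
\leq\frac{4\sqrt\epsilon}{|\sin\phi|}.
\]
This norm never exceeds one, so it is at most $2\epsilon^{1/4}|\sin\phi|^{-1/2}$ for every $\phi$.

Now let $y\geq0$, $w=e^{y/2}\geq1$, and let $\gamma$ be a standard normal variable. We have
\[
\one\{\sY_i\leq y\}\leq\sqrt e\,\exp\big(-\sJ_i^2/(2w^2)\big)
=\sqrt e\ \mathbb{E}\,e^{\mathrm{j}(\gamma/w)\sJ_i}.
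\]
The density of $\gamma/w$ modulo $\pi$ is $O(w)$, so $\mathbb{E}|\sin(\gamma/w)|^{-1/2}\lesssim\sqrt w$. It follows that
\begin{equation}\label{eq:overlap}
\|\sP\,\one\{\sY_i\leq y\}\|^2=\|\sP\,\one\{\sY_i\leq y\}\,\sP\|
\lesssim\epsilon^{1/4}\sqrt w=e^{(y-x)/4}.
\end{equation}
Finally, split an arbitrary vector $\zeta$ into $\one\{\sY_i\geq x\}\zeta$ and the pieces $\zeta_l=\one\{x-l-1\leq\sY_i<x-l\}\zeta$, for integers $0\leq l<x$. By (\ref{eq:overlap}), $\|\sP\zeta_l\|\lesssim e^{-l/8}\|\zeta_l\|$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\sP\zeta\|^2\lesssim\|\one\{\sY_i\geq x\}\zeta\|^2+\sum_l e^{-l/8}\|\zeta_l\|^2,
\]
which is (\ref{eq:unc}).
\end{IEEEproof}

\subsection*{3) The regimes $\kappa\leq e^M$}

Take $k=\lceil(L-6)/4\rceil$, so that $k\leq L/4\leq n$. Choose equally spaced levels from $a_1=0$ to $a_{k+1}=L-6$. The gaps are at most $4$, and (\ref{eq:energy}) gives $\langle\sN_1\rangle\leq2$ and $\|\sJ_i\xi\|\lesssim1$. Let
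\[
u=1+\tfrac12\max\big(0,\log(\kappa/M)\big),\qquad
\chi(y)=\min\Big(1,\frac{\log(1+y)}{u}\Big),\qquad
b_i=\|\chi(\sN_i)\xi\| .
\]
We claim that $b_{k+1}\lesssim L/u$. Since $\log(1+y)\leq\sqrt y$, we have $b_1\leq\sqrt2$.

Fix $1\leq i\leq k$, and put $\sN=\sN_i+\sN_{i+1}$ and $\xi'=e^{\mathrm{j}(\pi/2)\sJ_i}\xi$. The quarter turn exchanges $\sN_i$ and $\sN_{i+1}$ and preserves $\sN$. Hence, with $\sA=\chi(\sN)^2-\chi(\sN_i)^2$,
\[
b_{i+1}^2-b_i^2=\langle\sA\xi,\xi\rangle-\langle\sA\xi',\xi'\rangle
=\operatorname{Re}\,\langle\sA(\xi-\xi'),\xi+\xi'\rangle .
\]
We have $0\leq\sA\leq(2/u)\chi(\sN)\sX_i$, where all the operators are functions of the commuting pair $(\sN_i,\sN_{i+1})$. Therefore
\begin{equation}\label{eq:step}
b_{i+1}^2-b_i^2\leq\frac2u\,\big\|\sX_i^{1/2}(\xi-\xi')\big\|\,
\big\|\sX_i^{1/2}\chi(\sN)(\xi+\xi')\big\| .
\end{equation}
Integrating (\ref{eq:unc}) over $x>0$ gives $\sX_i\lesssim1+\sY_i\leq1+\sJ_i^2$, so that $\|\sX_i^{1/2}\zeta\|\lesssim\|\zeta\|+\|\sJ_i\zeta\|$. The first norm in (\ref{eq:step}) is then $O(1)$, because $\|\xi-\xi'\|\leq(\pi/2)\|\sJ_i\xi\|$. For the second, note that $\chi(\sN)$ is a contraction commuting with $\sJ_i$, and that $\chi$ is subadditive. The second norm is thus $\lesssim\|\chi(\sN)\xi\|+1\leq b_i+b_{i+1}+1$. We have shown that
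\[
b_{i+1}^2-b_i^2\lesssim(b_i+b_{i+1}+1)/u .
\]
Either $b_{i+1}\leq1$ or $b_{i+1}\leq b_i+O(1/u)$. Hence $b_{k+1}\lesssim1+k/u\lesssim L/u$, as claimed.

For integers $y\geq0$ we have $\min(1,e^{-u}y)\lesssim\chi(y)^2$, because $e^v/v^2\lesssim e^u/u^2$ for $\log2\leq v\leq u$. Lemma~\ref{lem:test} with $s=e^{-u}$ now yields
\[
D\gtrsim\frac{u\sqrt n}{L}\,\arsinh\sqrt{e^{-u-6}\kappa/n}\,.
\]
If $\kappa\leq M$, then $u=1$ and $\kappa/n\leq4$, and the right hand side is $\gtrsim\sqrt\kappa/L$. If $M<\kappa\leq e^M$, the argument of $\arsinh$ is $\gtrsim(\kappa/M)^{1/4}$. Both $u$ and the $\arsinh$ factor are then $\gtrsim\log(2\kappa/M)$. This proves the first two lower bounds.

\subsection*{4) The regime $\kappa>e^M$}

Since $D_M(\kappa)$ is nondecreasing in $\kappa$, the previous step already gives $D\gtrsim M^{3/2}$. We may therefore assume that $L/M$ exceeds a large universal constant. Take
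\[
k=n,\qquad g=\frac{L-6}{n+1}\asymp\frac LM,\qquad h=\frac g4 .
\]
Let $a_{n+1}=(n+1)g$, and let $a_1,\ldots,a_n$ be independent, with $a_i$ uniform on $[ig-h,ig+h]$. All the levels lie in $[0,L-6]$, and all the gaps are at least $2h$. We write $\mathbb{E}_a$ for the average over the levels.

We use the convex decreasing weight
\[
\omega(z)=\begin{cases}1-2z,&z\leq0,\\ (1+z)^{-2},&z>0,\end{cases}
\qquad\text{and its truncation}\qquad
\omega_h(z)=\omega(z)\one\{z\leq h\}.
\]

\begin{lemma}\label{lem:hardy}
For $0\leq i\leq n$, we have $\mathbb{E}_a\langle\omega_h(g_i-\sY_i)\rangle\lesssim1$.
\end{lemma}

\begin{IEEEproof}
Condition on all the levels except $a_i$ (except $a_1$ if $i=0$). Then $r=g_i$ is uniform on an interval $[r_0,r_1]$ of length $2h$, with $r_0\geq2h>h+1$. Regard $\xi=\xi(r)$ as a function of all $r>0$. It is $1$-Lipschitz by (\ref{eq:moveC}), since only one eigenvalue of $\bL$ varies.

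On the spectral subspace $\{\sY_i\geq r\}$ we have $\sK_i\geq1$, and hence $\omega(r-\sY_i)\leq2e^{\sY_i-r}\leq4e^{-r}\sK_i$. By (\ref{eq:energy}),
\begin{equation}\label{eq:high}
\|\one\{\sY_i\geq r\}\xi(r)\|^2\leq\big\langle\omega(r-\sY_i)\one\{\sY_i\geq r\}\big\rangle\leq8
\qquad(r>0).
\end{equation}
The remaining contribution comes from the eigenvalues $y$ of $\sY_i$ with $0<r-y\leq h$, all of which lie in $[r_0-h,r_1]$. Let $\xi_y(r)$ be the component of $\xi(r)$ in the corresponding eigenspace. Hardy's inequality, applied to the function $\min(1,r-y+1)\,\xi_y(r)$, which vanishes at $r=y-1$, gives
\[
\int_y^{r_1}\frac{\|\xi_y(r)\|^2}{(1+r-y)^2}\,dr
\lesssim\int_{y-1}^{r_1}\|\partial_r\xi_y(r)\|^2dr+\int_{y-1}^{y}\|\xi_y(r)\|^2dr .
\]
By orthogonality and (\ref{eq:high}), the sum of the right hand sides over these $y$ is at most
\[
\int_{r_0-h-1}^{r_1}\Big(\|\partial_r\xi(r)\|^2+\|\one\{\sY_i\geq r\}\xi(r)\|^2\Big)dr\leq9(3h+1).
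\]
Dividing by $2h$ concludes the proof.
\end{IEEEproof}

We next transfer the weight from $\sY_i$ to $\sX_i$. For $v\geq0$ one has $\omega(z-v)\leq(1+v)^4\omega(z)$. Lemma~\ref{lem:unc} therefore gives, for every real $r$,
\[
\omega(r-\sX_i)=\int_{\mathbb{R}}|\omega'(r-x)|\,\one\{\sX_i\geq x\}\,dx
\lesssim\int_0^\infty\omega(r-\sY_i-8v)\,e^{-v}dv
\lesssim\omega(r-\sY_i).
\]
Fix a universal constant $C_1\geq1$ such that
\begin{equation}\label{eq:transfer}
\omega(r-\sX_i)\leq C_1\,\omega(r-\sY_i),
\end{equation}
and define $\omega_*=C_1\omega(h)$, $\Omega=\max(\omega-\omega_*,0)$ and
\[
\sS_i=a_i-\log(1+\sN_i),\qquad \sA_i=i\,\Omega(\sS_i/i),\qquad 1\leq i\leq n+1 .
\]
Since $\sS_1=g_0-\sY_0$, we have $\sA_1\leq\omega_h(g_0-\sY_0)$. We claim that
\begin{equation}\label{eq:recursion}
\sA_{i+1}\leq\sA_i+C_1\,\omega_h(g_i-\sY_i),\qquad1\leq i\leq n .
\end{equation}
To see this, put
\[
\hat{\sS}=\sS_i+(g_i-\sX_i)=a_{i+1}-\log(1+\sN_i+\sN_{i+1})\leq\sS_{i+1},
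\]
and let $\sP$ be the spectral projection on which $\omega(\hat{\sS}/(i+1))>\omega_*$. All these operators are functions of $(\sN_i,\sN_{i+1})$, so the monotonicity and convexity of $\omega$ give
\[
\sA_{i+1}\leq(i+1)\,\sP\Big[\omega\Big(\frac{\hat{\sS}}{i+1}\Big)-\omega_*\Big]
\leq\sA_i+\sP\big[\omega(g_i-\sX_i)-\omega_*\big]\sP .
\]
The projection $\sP$ is a function of $\sN_i+\sN_{i+1}$ alone, so it also commutes with $\sY_i$. By (\ref{eq:transfer}), the last term is at most $C_1\sP[\omega(g_i-\sY_i)-\omega(h)]\sP\leq C_1\omega_h(g_i-\sY_i)$. This proves (\ref{eq:recursion}). Summing over $i$, applying Lemma~\ref{lem:hardy} and dividing by $n+1$, we arrive at
\begin{equation}\label{eq:top}
\mathbb{E}_a\big\langle\Omega\big(\sS_{n+1}/(n+1)\big)\big\rangle\lesssim1 .
\end{equation}

Finally, we apply Lemma~\ref{lem:test} at many scales. Let $h_1=h/(3\sqrt{2C_1})$, which we may assume to be at least $2$. Then $\omega(2h_1)\geq2\omega_*$, so that $\omega(z)\leq2\Omega(z)$ for $z\leq2h_1$. For each dyadic $\tau\in[1,h_1]$, take $s=e^{(n+1)(\tau-g)}\leq1$. The left hand side of Lemma~\ref{lem:test} is then at least $n((n+1)\tau-\log n)^2/4\geq n^3\tau^2/16$. On the right hand side, $s\sN_{n+1}\leq e^{(n+1)\tau-\sS_{n+1}}$. Dividing by $\tau^2$, summing over $\tau$ and averaging over the levels, we obtain
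\begin{equation}\label{eq:scales}
n^3\log h_1\lesssim D^2\,\mathbb{E}_a\big\langle f\big(\sS_{n+1}/(n+1)\big)\big\rangle,
\qquad f(z)=\sum_\tau\tau^{-2}\min\big(1,e^{(n+1)(\tau-z)}\big).
\end{equation}
We always have $f\leq4/3$. For $z\geq2$, the terms with $\tau\geq z/2$ contribute $O(z^{-2})$ and the others $O(e^{-z/2})$. Hence $f(z)\lesssim\omega(z)\leq2\Omega(z)$ for $z\leq2h_1$, while $f(z)\lesssim e^{-(n+1)h_1}$ for $z>2h_1$. Moreover, $(n+1)h_1\asymp L$ and $\|\xi\|^2\leq ML^2\leq L^3$, so that $e^{-(n+1)h_1}\|\xi\|^2\lesssim1$. Together with (\ref{eq:top}), this shows that the expectation in (\ref{eq:scales}) is $O(1)$. We conclude that
\[
D^2\gtrsim n^3\log h_1\gtrsim M^3\log(2L/M),
\]
which completes the proof of Theorem~\ref{thm:main}.

\end{document}
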